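\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EP}{\mathfrak{e}}
\newcommand{\CP}{\mathbb{C}\mathrm{P}^{N-1}}
\newcommand{\su}{\mathrm{su}}
\newcommand{\ey}{\mathbf{e}_y}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Disconnected Control Fibers at All Long Times in Scalar Quantum Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the set of controls carrying one pure state to another in a closed $N$-level system driven by a single unconstrained field. Dominy and Rabitz showed that, for vector controls whose Hamiltonians generate $\su(N)$ without the drift, the corresponding set has the homotopy type of a connected loop space. We show that controllability cannot replace their hypothesis, however much time is allowed. For every $N\geq5$ we give an explicit, non-generic, controllable system and one pair of states for which this set has infinitely many connected components. This holds when the final time is free and when it is fixed at any value above a threshold, and it remains true after all singular controls are removed. The conjecture that optimal state-transfer controls form a connected set is therefore false, even if asserted only for sufficiently long times. At each such time the endpoint map also fails to lift paths, and an open set of gates, depending on the time, has fibers with infinitely many components.
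\end{abstract}

\maketitle

\section{Introduction}

A quantum control landscape is the composition of an endpoint map, which sends a control field to the final state, with an objective function on the state manifold. The optimal controls for a state transfer form a fiber of the endpoint map, often called the top manifold. Continuous search methods move within this fiber to improve secondary properties of a pulse, so its connected components determine which solutions they can reach.

Building on work of Sarychev \cite{Sarychev}, Dominy and Rabitz \cite{DR} proved that the endpoint map is a Hurewicz fibration whose fibers are homotopy equivalent to the loop space of the state manifold. For pure states it follows that the fibers and the level sets of a transition probability are connected. They work with a free final time and the $L^1$ topology, and they assume that the control vector fields are bracket generating without the drift. Boarotto and Lerario \cite{BL} treated a fixed final time and a range of $L^p$ topologies under the same assumption. That assumption excludes a single control field. For one field and two levels, Dominy and Rabitz obtained a similar description of the trajectory spaces from Smale's theorem on regular curves \cite{Smale}, and they left more levels open. Fan, Wu, Ho, Bhole and Rabitz \cite{Fan} later conjectured, on the basis of extensive computations, that top manifolds of controllable systems are path connected at fixed final time.

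The main result of this paper is a counterexample that no increase of the final time can repair. For each $N\geq5$ there is a controllable system with one field, together with one initial and one target state, whose top manifold has infinitely many components at \emph{every} sufficiently large final time. The components stay separated when the final time is allowed to vary. Thus even the connectedness part of the theorem of \cite{DR} fails if their hypothesis is weakened to controllability.

Several earlier obstructions help to place this result. Little's components \cite{Little}, discussed in \cite{DR}, arise from a sign constraint on the control, and we impose no constraint. The example of Agrachev and Lee \cite{AL}, used in \cite{BL} to obstruct path lifting, is a planar system that depends on the choice of $L^p$ topology. The disconnected example in \cite{Fan} has components labelled by pulse area, as ours essentially are, but it is not controllable. Singular controls \cite{Wu} can be traps to second order \cite{PT}, or true traps when the Hamiltonian is tuned to the final time \cite{dFS}, and short singular arcs can be isolated among curves with the same endpoints \cite{BH,LS}. Those results concern small neighborhoods of a singular control. Here a single target must work for all long times, and the separated sets contain regular controls and arbitrarily large pulses. The tools are classical: Goh's transformation \cite{Goh}, comparison with a singular extremal as in \cite{LS}, and a completion of squares in the manner of Bogomolny \cite{Bog}.

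Section \ref{sec:main} states and proves the theorem. Section \ref{sec:consequences} draws its consequences for fibers, level sets and gates, and Section \ref{sec:conclusions} describes its limits. Three appendices verify controllability, compute a normal form, and prove a pointwise estimate.

\section{Dynamic Homotopy with a Scalar Control}
\label{sec:main}

Fix $N\geq5$ and an orthonormal basis $\ket1,\dots,\ket N$. Put $\ket v=(N-4)^{-1/2}\sum_{j\geq5}\ket j$ and $S(j,l)=\ket j\bra l+\ket l\bra j$. We consider
\begin{equation}
i\dot\psi=\big(H_0+u(t)H_1\big)\psi \label{eq:system}
\end{equation}
on $\CP$, with the real symmetric Hamiltonians
\begin{subequations}\label{eq:H}
\begin{align}
H_0&=S(2,3)+\sum_{j\geq5}3j\,\ket j\bra j,\\
H_1&=\sqrt2\,S(1,2)+\ket2\bra2+3\ket3\bra3+3S(3,4)+S(3,v).
\end{align}
\end{subequations}
The traceless parts of $iH_0$ and $iH_1$ generate $\su(N)$ (Appendix \ref{app:control}). Hence, up to global phase, every gate can be produced at every sufficiently large final time \cite[Thm.~2.1]{dFS}.

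As in \cite{DR}, let $\K$ be the space of pairs $(T,u)$ with $T\geq0$ and $u\in L^1[0,T]$. Its metric is $|T-T'|+\|u-u'\|_{L^1}$, with controls extended by zero. Let $\K_T\subset\K$ consist of the controls of duration $T$. The trajectory, reparametrized linearly over $[0,1]$, depends continuously on the control in the uniform topology \cite[App.~A]{DR}. Given an initial state, $\EP:\K\to\CP$ denotes the endpoint map. A control of duration $T$ is \emph{regular} if $\EP|_{\K_T}$ has surjective differential there. Inner products of states refer to unit representatives.

\begin{theorem}\label{thm:main}
For every $N\geq5$ there are states $m_-,m_+,\chi\in\CP$, a time $T_0>0$ and a number $J_1<1$ with the following property. Let $\EP$ be the endpoint map of \eqref{eq:system}--\eqref{eq:H} from $m_-$, and put
\[
J=|\langle\chi|\EP(\cdot)\rangle|^2,\qquad J_0=|\langle\chi|m_+\rangle|^2 .
\]
There are pairwise disjoint sets $\mathcal T_\nu$, $\nu\in\mathbb Z$, each open and closed in $\{J\geq J_0\}\subset\K$, such that:
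\begin{enumerate}
\item for every $\nu$ and every $T\geq T_0$, the set $\mathcal T_\nu$ contains a smooth regular control of duration $T$ that steers $m_-$ to $m_+$;
\item $J\leq J_1$ on every $\mathcal T_\nu$.
\end{enumerate}
In particular, $\EP^{-1}(m_+)$ and each $\EP^{-1}(m_+)\cap\K_T$ with $T\geq T_0$ have infinitely many connected components.
\end{theorem}

The proof is guided by the following observation. Near a certain stationary state, one relative phase accumulates approximately as $\int(\dot r^2+k^2r^2)\,dt$, where $r>0$ measures the excitation. Among paths with $r(0)=r(T)=1$, the least value of this integral is $2k\tanh(kT/2)<2k$, whereas every path that reaches $r=0$ gives more than $2k$. The single value $2k$ lies in this gap for every $T$. The gap closes exponentially fast, so the endpoints must be chosen exactly. We take them on two singular trajectories asymptotic to the stationary state.

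Throughout, $c,C>0$ and all implied constants depend only on $N$. A parameter $\epsilon>0$ will be taken sufficiently small, again depending only on $N$.

\subsection{Coordinates Near a Stationary State}

Let $A$ and $B$ be the vector fields on $\CP$ induced by $-iH_0$ and $-iH_1$. The spectrum of $H_1$ is $\{-2,-1,0,2,5\}$, so $e^{-2\pi iH_1}=\mathbb I$. Write $O_n$ for a smooth function vanishing to order $n$ at the origin, and set
\[
\kappa=\sqrt{3/19},\qquad F(x,p)=x(p^2+\kappa^2x^2).
\]
The next lemma, proved in Appendix \ref{app:normal}, contains the remaining facts about \eqref{eq:H} that the proof uses.

\begin{lemma}[The Normal Form]\label{lem:normal}
There is a zero $m_0$ of $A$ whose $B$-orbit has a neighborhood $\mathcal N$ with coordinates $\theta\in\R/2\pi\mathbb Z$, $x\in\R$ and $z=(b,y)\in\R^{2N-5}\times\R$, centered at $m_0$, such that $B=\partial_\theta$ and the following hold.
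\begin{enumerate}
\item[(i)] The function $p=Ax$ equals $\theta+O_2$. In the local coordinates $(x,p,z)$, the map $Z=(Z_b,Z_y)=Az$ satisfies
\begin{gather*}
Z=Mz+O_2,\qquad Z_y=O_3,\\
Z_b(x,p,0)=g(x,p)+O_3,\qquad Z_y(x,p,0)=F(x,p)+O_4 .
\end{gather*}
Here $g$ is homogeneous quadratic, and $M$ is skew-symmetric and annihilates the unit vector $\ey$ in the $y$ direction.
\item[(ii)] On the orbit $x=0$, $z=0$, the function $h(\theta)=Ay$ satisfies $h(\theta)\geq c_0\theta^4$ for $|\theta|\leq\pi$, with $c_0>0$.
\item[(iii)] For every bounded open interval $I$, the first variation of $\int_Ie^{-tM}g(x,\dot x)\,dt$ at $x=e^{-\kappa t}$ maps $C_c^\infty(I)$ onto $\R^{2N-5}$.
\end{enumerate}
\end{lemma}

We also write $M$ for its restriction to the $b$ variables. In $\mathcal N$ the control enters only through $\dot\theta=u+A\theta$. Consequently every smooth solution of $\dot x=p$, $\dot z=Z(x,p,z)$ near $m_0$ is the trajectory of a smooth control.

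\subsection{Two Singular Trajectories}

The equations for a singular extremal with covector $(\lambda_x,\lambda_z)$ are
\begin{equation}\label{eq:extremal}
\begin{gathered}
\dot x=p,\qquad \dot z=Z,\qquad \lambda_x+\lambda_z\cdot\partial_pZ=0,\\
\dot\lambda_x=-\lambda_z\cdot\partial_xZ,\qquad \dot\lambda_z=-(\partial_zZ)^{\mathrm T}\lambda_z .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:rays}
For each sign, \eqref{eq:extremal} has a solution with $x>0$ and $x\to0$ as $t\to\mp\infty$, along which all variables are smooth functions of $x\in[0,x_0]$ and
\begin{gather*}
p=\pm\kappa x+O(x^2),\qquad b=x^2\bar b_\pm+O(x^3),\qquad y=\pm\tfrac23\kappa x^3+O(x^4),\\
\lambda_x=\mp2\kappa x^2+O(x^3),\qquad \lambda_z=\ey+O(x^2).
\end{gather*}
Here $\bar b_\pm=(\pm2\kappa-M)^{-1}g(1,\pm\kappa)$.
\end{lemma}

\begin{proof}
Substitute $p=x\tau$, $z=x^2\bar z$, $\lambda_x=x^2\alpha$ and $\lambda_z=\ey+x^2\mu$. By Lemma \ref{lem:normal}(i), the constraint divided by $x^2$ reads $\alpha+2\tau+O(x)=0$. It therefore determines $\tau=-\alpha/2+O(x)$. The other equations become
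\begin{align*}
\dot x&=\tau x,&\dot\alpha&=\tfrac34\alpha^2-3\kappa^2+O(x),\\
\dot{\bar z}&=(M-2\tau)\bar z+(g(1,\tau),0)+O(x),&\dot\mu&=(M-2\tau)\mu-n(\tau)+O(x),
\end{align*}
where $n$ is a polynomial and each $O(x)$ is $x$ times a smooth function.

At $x=0$ there is an equilibrium with $\tau=\pm\kappa$ and $\alpha=\mp2\kappa$. Its linearization is block triangular, with diagonal blocks $\pm\kappa$ for $x$, $\mp3\kappa$ for $\alpha$, and $M\mp2\kappa$ for $\bar z$ and for $\mu$. Since $M$ has imaginary spectrum, the equilibrium is hyperbolic. It has a one-dimensional stable manifold for the lower sign, and a one-dimensional unstable manifold for the upper sign. This smooth curve is transverse to $x=0$, so it is a graph over $x$. Its half with $x>0$ is the required solution. The expansion of $y$ follows by integrating $\dot y=2\kappa^2x^3+O(x^4)$.
\end{proof}

For $x>0$ introduce
\[
r=\tfrac23x^{3/2},\qquad k=\tfrac32\kappa,\qquad\lambda_r=x^{-1/2}\lambda_x ,
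\]
so that $F(x,\dot x)=\dot r^2+k^2r^2$. Along the two solutions,
\begin{equation}\label{eq:rayr}
\begin{gathered}
\dot r=\pm kr+O(x^{5/2}),\qquad y=\pm kr^2+O(x^4),\qquad \dot\lambda_z=O(x^2),\\
\lambda_r=-2\dot r+O(x^{5/2}),\qquad \dot\lambda_r=-2k^2r+O(x^{5/2}).
\end{gathered}
\end{equation}
We label the solutions by their signs and choose the time origins so that $x_\pm(0)=\epsilon$. Then
\[
x_\pm(t)=\epsilon e^{-\kappa|t|}\big(1+O(\epsilon)\big)\qquad(\mp t\geq0),
\]
uniformly in $t$. The states $m_\pm$ of the theorem are the points of these trajectories at $t=0$.

To choose $\chi$, consider the function
\[
\Psi=\lambda_r(r-r_+)+\lambda_z\cdot(z-z_+)+\epsilon^{-1}\big((r-r_+)^2+|z-z_+|^2\big),
\]
where $\lambda_r,\lambda_z,r_+,z_+$ take their values at $m_+$. Use the Fubini--Study distance, normalized so that transition probabilities equal $\cos^2\operatorname{dist}$. Then $|\nabla\Psi(m_+)|\geq c$, and the Hessian of $\Psi$ is $O(\epsilon^{-1})$ within distance $c\epsilon$ of $m_+$. Let $\mathbf n$ be the unit vector along $\nabla\Psi(m_+)$. Put $a=\epsilon^{5/4}$ and $\chi=\exp_{m_+}(-a\mathbf n)$, and let $\mathcal A$ be the closed ball of radius $a$ about $\chi$. Thus $\{J\geq J_0\}=\EP^{-1}(\mathcal A)$.

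On a small ball the Hessian of $\frac12\operatorname{dist}(\cdot,\chi)^2$ is at least $\frac12$. Hence every point $\exp_{m_+}\xi$ of $\mathcal A$ has $\langle\mathbf n,\xi\rangle\leq-|\xi|^2/(4a)$. Since $a\ll\epsilon$, Taylor's formula gives
\begin{equation}\label{eq:ball}
\Psi<0\quad\text{on }\mathcal A\setminus\{m_+\}.
\end{equation}
The $p$ coordinates of $m_-$ and $m_+$ differ by about $2\kappa\epsilon$. So $m_-\notin\mathcal A$, and every control in $\EP^{-1}(\mathcal A)$ has $T>0$.

\subsection{The Confined Controls are Open and Closed}

For $T>0$ put
\[
\delta=\epsilon e^{-\kappa T/2},\qquad R=\tfrac23\delta^{3/2}.
\]
A star will denote the following reference, covector included: on $[0,T/2]$ it is the minus solution at time $t$, and on $[T/2,T]$ it is the plus solution at time $t-T$. It has two values at $T/2$, and each half is treated separately. Note that
\[
r_*=Re^{k|t-T/2|}\big(1+O(\epsilon)\big),\qquad \int_0^Tx_*^\gamma\,dt\leq C\epsilon^\gamma\quad(\gamma=\tfrac12,1).
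\]

Given a trajectory from $m_-$, write $\rho=r-r_*$ and $\zeta=z-z_*$. Call its control \emph{confined} if the trajectory stays in $\mathcal N\cap\{x>0\}$ and, on both halves,
\begin{equation}\label{eq:tube}
r\geq\tfrac14r_*,\qquad|\rho|\leq3R,\qquad|\zeta|\leq R .
\end{equation}
Call it \emph{strictly confined} if these inequalities are strict. There is no restriction on $\theta$. Among controls with $T>0$, confinement is a closed condition and strict confinement is an open one.

Represent $\theta$ in $[-\pi,\pi]$ and define, using the reference covector,
\[
\Delta=\lambda_r\rho+\lambda_z\cdot\zeta,\qquad
E=\dot\rho^2+k^2\rho^2+c_0\theta^4\,\mathbf 1_{\{|\theta|>2x_*\}} .
\]
Appendix \ref{app:excess} proves the following estimates.

\begin{lemma}\label{lem:excess}
For a confined control, on each half of $[0,T]$,
\begin{align}
\dot\Delta&\geq(1-C\epsilon^{1/2})E-Cx_*^{1/2}R^2,\label{eq:excess}\\
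|\dot\zeta-M\zeta|&\leq C\big(x_*^{1/2}E^{1/2}+x_*^{-1}E+x_*R\big).\label{eq:zeta}
\end{align}
\end{lemma}

We also need an elementary inequality.

\begin{lemma}\label{lem:scalar}
Let $\eta\geq0$ be small and let $l>0$ be arbitrary. Suppose that $\rho_1,\rho_2\in H^1[0,l]$ and $\sigma\in\R$ satisfy $|\rho_i(0)-\sigma|\leq\eta$, $|\rho_i(l)|\leq\eta$ and
\[
\sum_{i=1}^2\int_0^l(\rho_i'^2+k^2\rho_i^2)\,ds\leq k(4\sigma+2+\eta).
\]
Then $|\rho_i(s)|\leq\sqrt6+C\eta$ and $\rho_i(s)\geq-\frac12e^{ks}-C\eta$ for all $s$.
\end{lemma}

\begin{proof}
The integrand is at least $k|(\rho_i^2)'|$, so its integral over $[s,l]$ is at least $k\rho_i(s)^2-k\eta^2$. Taking $s=0$ shows that $|\sigma|\leq3$ and that each integral is at least $k\sigma^2-C\eta$. Therefore
\[
\rho_i(s)^2\leq4\sigma+2-\sigma^2+C\eta\leq6+C\eta .
\]
For the lower bound, integrate over $[0,s]$ the identity
\[
\rho_i'^2+k^2\rho_i^2=(\rho_i'+k\rho_i+2ke^{ks})^2-k\big(\rho_i^2+4e^{ks}\rho_i+2e^{2ks}\big)' .
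\]
Discard the square, and add the lower bounds already found for $[s,l]$ and for the other function. The hypothesis then gives
\[
2\sigma^2-2e^{ks}\big(2\rho_i(s)+e^{ks}\big)\leq C\eta,
\]
which proves the claim.
\end{proof}

\begin{lemma}[The Barrier]\label{lem:barrier}
A confined control with endpoint in $\mathcal A$ is strictly confined, and its endpoint has distance at least $a/2$ from $\chi$.
\end{lemma}

\begin{proof}
We have $\Delta(0)=0$, and \eqref{eq:ball} gives $\Delta(T)\leq-\epsilon^{-1}(\rho(T)^2+|\zeta(T)|^2)$. Write $r(T/2)=(1+\sigma)R$, where $|\sigma|\leq4$. By Lemma \ref{lem:rays} and \eqref{eq:rayr}, the left and right values of $\Delta$ at $T/2$ are
\[
y(T/2)\pm kR^2(2\sigma+1)+O(\epsilon^{1/2}R^2),
\]
with the upper sign on the left. Here the contribution of $\lambda_z-\ey$ is $O(\delta^2R)=O(\delta^{1/2}R^2)$. Integrating \eqref{eq:excess} over both halves cancels $y(T/2)$ and yields
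\begin{equation}\label{eq:budget}
(1-C\epsilon^{1/2})\int_0^TE\,dt+\epsilon^{-1}\big(\rho(T)^2+|\zeta(T)|^2\big)\leq kR^2(4\sigma+2)+C\epsilon^{1/2}R^2 .
\end{equation}
In particular $\int E\leq CR^2$ and $|\rho(T)|+|\zeta(T)|\leq C\epsilon^{1/2}R$.

By \eqref{eq:budget}, Lemma \ref{lem:scalar} applies to the two functions $\rho(T/2\pm s)/R$, with $\eta=C\epsilon^{1/2}$. It gives $|\rho|<3R$ and $r\geq(\frac12-C\epsilon^{1/2})r_*>\frac14r_*$.

Since $M$ is skew-symmetric, the right side of \eqref{eq:zeta} bounds the rate of change of $|\zeta|$. Integrate from $0$ on the first half and from $T$ on the second. The Cauchy--Schwarz inequality and $x_*\geq c\delta$ give
\[
|\zeta|\leq C\big(\epsilon^{1/2}R+\delta^{-1}R^2+\epsilon R\big)\leq C\epsilon^{1/2}R<R .
\]
Thus the control is strictly confined.

Finally, $dr/dx$ is comparable to $\epsilon^{1/2}$ near the endpoint. The bounds on $\rho(T)$ and $\zeta(T)$ therefore place the endpoint within $CR$ of the $B$-orbit of $m_+$. On that orbit $\Psi=0$, so by \eqref{eq:ball} the orbit has distance at least $a$ from $\chi$. Since $CR\leq C\epsilon^{3/2}<a/2$, the lemma follows.
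\end{proof}

The confined controls therefore form an open and closed subset of $\EP^{-1}(\mathcal A)$. For such a control, lift $\theta(t)$ continuously to $\R$ with $|\theta(0)|<1$. There is a unique integer $\nu$ with $|\theta(T)-2\pi\nu|<1$, and it is locally constant. Define $\mathcal T_\nu$ to be the set of confined controls in $\EP^{-1}(\mathcal A)$ with this winding number. These sets are disjoint, open and closed in $\EP^{-1}(\mathcal A)$. Part 2 of the theorem holds with $J_1=\cos^2(a/2)$.

\subsection{Confined Controls Reach the Target}

It remains to pass exactly from one singular trajectory to the other. We first do so for the model equations
\begin{equation}\label{eq:model}
\dot b=Mb+g(x,\dot x),\qquad\dot y=F(x,\dot x).
\end{equation}
These have the two solutions $x=e^{\pm\kappa s}$, $b=x^2\bar b_\pm$, $y=\pm\frac23\kappa x^3$.

A \emph{profile} is a smooth positive function $x(s)$ equal to $e^{\kappa|s|}$ for large $|s|$. Given a profile, solve \eqref{eq:model} starting on the minus solution. For large $s$, the pair $(b,y)$ differs from the plus solution by $(e^{sM}D_b,D_y)$, for a constant vector $D=(D_b,D_y)$. A compactly supported change of profile changes $D$ by the change in $\int(e^{-sM}g,F)\,ds$. Writing $x^{3/2}=e^{k|s|}+\varrho(s)$ and integrating the cross terms, we find
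\begin{equation}\label{eq:Dy}
\tfrac94D_y=\int_\R(\dot\varrho^2+k^2\varrho^2)\,ds-k\big(4\varrho(0)+2\big).
\end{equation}

\begin{lemma}\label{lem:profile}
There are a profile $\hat x$ and a number $L\geq2$ such that $D(\hat x)=0$, $\hat x=e^{\kappa|s|}$ for $|s|\geq L-1$, and the differential of $D$ at $\hat x$ maps $C_c^\infty(-L,L)$ onto $\R^{2N-4}$.
\end{lemma}

\begin{proof}
For $\varrho=e^{-k|s|}$, the function $x^{3/2}=2\cosh ks$ is smooth and the right side of \eqref{eq:Dy} is $-4k$. Cutting off $\varrho$ far from the origin gives a profile with $D_y<0$. Adding a large positive bump gives one with $D_y>0$. Let $x^\gamma$, $0\leq\gamma\leq1$, be the segment between these two profiles.

For $\varphi\in C_c^\infty(-1,0)$, let $G(\varphi)$ be the change in $\int e^{-sM}g\,ds$ when $\varphi$ is added to $e^{-\kappa s}$. By Lemma \ref{lem:normal}(iii), $G$ is a local diffeomorphism at $0$ on some subspace of dimension $2N-5$. For large $l$, add $e^{\kappa l}\varphi(s+l)$ to $x^\gamma$. By homogeneity, this changes $D_b$ by $e^{2\kappa l}e^{lM}G(\varphi)$. It changes $D_y$ by $O(e^{3\kappa l}\|\varphi\|^2)$, because $e^{-\kappa s}$ is a critical point of $\int F$.

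We can therefore make $D_b=0$ with $\|\varphi\|=O(e^{-2\kappa l})$, continuously in $\gamma$, while changing $D_y$ by only $O(e^{-\kappa l})$. For large $l$, the intermediate value theorem gives a profile $\hat x$ with $D=0$. Choose $L$ as in the statement.

Suppose that a covector $(\mu_b,\mu_y)$ annihilates the image of the differential. Variations supported in $(-L,-L+1)$ leave $D_y$ stationary, so Lemma \ref{lem:normal}(iii) forces $\mu_b=0$. If $\mu_y\neq0$, then $\hat x^{3/2}$ solves $\ddot r=k^2r$ on $(-L,L)$. This is impossible, since it equals $e^{-ks}$ near $-L$ and $e^{ks}$ near $L$.
\end{proof}

Fix $\hat x$ and $L$, which do not depend on $\epsilon$, and put $T_0=2L$. By \eqref{eq:Dy} and Lemma \ref{lem:scalar} with $\eta=0$,
\begin{equation}\label{eq:profilebounds}
\big|\hat x^{3/2}-e^{k|s|}\big|\leq\sqrt6,\qquad\hat x^{3/2}\geq\tfrac12e^{k|s|}.
\end{equation}

Let $T\geq T_0$. On the window $|s|\leq L$, where $s=t-T/2$, rescale by
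\[
(x,b,y)=(\delta\tilde x,\delta^2\tilde b,\delta^3\tilde y).
\]
By Lemma \ref{lem:normal}(i), the exact equations become \eqref{eq:model} plus terms that are $O(\delta)$ in $C^1$ on bounded sets. By Lemma \ref{lem:rays}, the rescaled singular trajectories are within $O(\epsilon)$ of the two model solutions, and so are the derivatives of their first components $\tilde x_\pm$. These estimates are uniform in $T$.

Take a smooth cutoff $\vartheta$ equal to $1$ for $s\leq-1$ and to $0$ for $s\geq1$. Take a subspace $V\subset C_c^\infty(-L,L)$ on which the differential of $D$ is an isomorphism. For small $\varphi\in V$, prescribe
\[
\tilde x=\hat x+\varphi+\vartheta\,(\tilde x_--e^{-\kappa s})+(1-\vartheta)(\tilde x_+-e^{\kappa s}),
\]
and solve the exact equations for $(\tilde b,\tilde y)$, starting on the minus trajectory at $s=-L$. As a function of $\varphi$, the discrepancy from the plus trajectory at $s=L$ is within $O(\epsilon)$ in $C^1$ of $(e^{LM}D_b,D_y)(\hat x+\varphi)$. By the inverse function theorem, it has a nondegenerate zero with $\|\varphi\|=O(\epsilon)$.

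Near $s=\pm L$ the resulting curve coincides with the singular trajectories. Following them outside the window gives a smooth control $u$ of duration $T$ from $m_-$ to $m_+$. It is strictly confined, by \eqref{eq:profilebounds} and because $|\zeta|\leq C\delta^2<R$ in the window. Its winding number is zero. It is also regular. Indeed, varying $\varphi$ moves $z$ at $s=L$ in all directions with $(x,p)$ fixed, and variations of $\tilde x$ that do not vanish at $s=L$ move $(x,p)$ in all directions. The remaining evolution is a diffeomorphism.

To obtain winding number $\nu$, choose a space $V'$ of smooth variations of $u$ on which the endpoint differential is an isomorphism. Let $u_\eta$ be a smooth pulse supported in $(0,\eta)$ with integral $2\pi\nu$, and put $\Theta(t)=\int_0^tu_\eta$. Under the control $u+u'+u_\eta$, with $u'\in V'$, the vector $e^{i\Theta H_1}\psi$ evolves with Hamiltonian
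\[
e^{i\Theta H_1}H_0e^{-i\Theta H_1}+(u+u')H_1 .
\]
This differs from $H_0+(u+u')H_1$ only by a bounded term on $(0,\eta)$. Moreover $e^{i\Theta(T)H_1}=\mathbb I$. Hence, as $\eta\to0$, the endpoint as a function of $u'$ converges locally in $C^1$ to the endpoint without the pulse. For small $\eta$, some $u'=o(1)$ restores the endpoint $m_+$, and the resulting control is regular.

Multiplication by $e^{i\Theta H_1}$ preserves $(x,z)$ and subtracts $\Theta$ from $\theta$. So this control is strictly confined and has winding number $\nu$. This proves part 1 and completes the proof of Theorem \ref{thm:main}.

\section{Fibers and Level Sets in Quantum Control}
\label{sec:consequences}

In this section the system and the states are those of Theorem \ref{thm:main}, and $T\geq T_0$.

\subsection{Complex Projective Space}

The loop space of $\CP$ is connected. The next corollary shows that the fiber over $m_+$ differs from it for all the usual choices of control space.

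\begin{corollary}\label{cor:fiber}
Let $\K'\subset\K$ contain all smooth controls, or all piecewise constant controls, of duration $T$. Give $\K'$ any topology at least as strong as that induced from $\K$. Then $\EP^{-1}(m_+)\cap\K'$ has infinitely many connected components, and so does its subset of regular controls.
\end{corollary}

\begin{proof}
The sets $\mathcal T_\nu$ remain open and closed in these spaces, so we need only show that each meets them. Theorem \ref{thm:main} supplies smooth regular controls. Approximate such a control in $L^1$ by step functions, and do the same for a basis of variations on which the endpoint differential is an isomorphism. The inverse function theorem then gives a nearby regular step function with the same endpoint, and it is still in $\mathcal T_\nu$.
\end{proof}

This covers every control space admitted in \cite{DR}, the spaces $L^p[0,T]$ for $1\leq p\leq\infty$, and $C^\infty[0,T]$. The fiber is the top manifold of the transition probability $|\langle m_+|\psi(T)\rangle|^2$. Thus the conjecture of \cite{Fan} fails for one fixed transition at all sufficiently large $T$.

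\subsection{Level Sets and Path Lifting}

The kinematic level set $\partial\mathcal A$ is a connected sphere. Under the hypothesis of \cite{DR}, its preimage would also be connected.

\begin{corollary}
Both in $\K$ and in $\K_T$, the level set $\{J=J_0\}$ has infinitely many components, and the endpoint map is not a Serre fibration. There is a nonempty open subset of $\K_T$ from which no continuous path in $\K$ with nondecreasing $J$ reaches a value above $J_1<1$.
\end{corollary}

\begin{proof}
The level set meets every $\mathcal T_\nu$ in $\K_T$. A path in $\{J\geq J_0\}$ that starts in $\mathcal T_\nu$ stays there, and hence has $J\leq J_1$. So the shortest geodesic from $m_+$ to $\chi$ has no lift starting in $\mathcal T_\nu$. The controls in $\mathcal T_0\cap\K_T$ with $J>J_0$ form an open subset of $\K_T$. It is nonempty because $\mathcal T_0\cap\K_T$ contains a regular control with endpoint $m_+$.
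\end{proof}

\subsection{Projective Unitary Group}

Under the hypothesis of \cite{DR}, the controls producing a given gate up to phase have exactly $N$ components.

\begin{corollary}
For each $T\geq T_0$ there is a nonempty open set of gates in $\mathrm{PU}(N)$ whose fibers have infinitely many components, both in $\K_T$ and in $\K$.
\end{corollary}

\begin{proof}
For an analytic system satisfying the strong accessibility rank condition, generic smooth controls of any given duration are regular \cite{Sontag}. The rank condition holds on $\mathrm{PU}(N)$, because the generated Lie algebra $\su(N)$ is simple. So the open set in the preceding proof contains a nonempty open set $\mathcal U$ of controls that are regular for the gate endpoint map. Its image is an open set of gates.

Apply the pulse argument that ends Section \ref{sec:main} to any control in $\mathcal U$, now correcting the gate rather than the state. It gives a control in each $\mathcal T_\nu\cap\K_T$ producing the same gate. The whole fiber over that gate lies in $\EP^{-1}(\mathcal A)$, so the $\mathcal T_\nu$ separate these controls.
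\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For $N\geq5$, controllability with one field does not imply the loop space theorem or its consequences for connectedness. Long durations, a variable duration and the removal of singular controls all fail to restore it. Singular trajectories determine the two endpoints in our construction, but the components they create contain regular controls of every long duration.

The Hamiltonians \eqref{eq:H} have special spectra, and the tubes \eqref{eq:tube} become exponentially thin as $T$ grows. We make no claim about generic systems, or about connectedness up to a fixed error tolerance, which is what the computations in \cite{Fan} test. The cases $N=3,4$ are not treated. We also leave open whether a single gate can have infinitely many components at every large fixed duration.

\appendix

\section{Controllability}
\label{app:control}

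Let $\mathfrak g$ be the Lie algebra generated by the traceless parts of $iH_0$ and $iH_1$. The operator $H_0$ has eigenvalue $0$ on $\ket1$ and $\ket4$, eigenvalues $\pm1$ on $\ket\pm=(\ket2\pm\ket3)/\sqrt2$, and eigenvalue $3j$ on $\ket j$ for $j\geq5$. In this basis $H_1$ couples each $\ket j$, $j\geq5$, to both $\ket\pm$, across the distinct gaps $3j\mp1\geq14$. All its other nonzero entries have gap at most $2$.

The spectral projections of $(\operatorname{ad}iH_0)^2$ preserve $\mathfrak g$, so $iS(j,\pm)\in\mathfrak g$. One more commutator with $iH_0$ gives all of $\su(2)$ on each pair $(j,\pm)$. These pairs form a connected graph, so $\mathfrak g$ contains $\su(N-2)$ on the complement of $\ket1$ and $\ket4$.

Modulo this subalgebra, the commutators of $iH_1$ with $iS(2,5)$ and $iS(3,5)$ are nonzero multiples of $\ket5\bra1-\ket1\bra5$ and $\ket5\bra4-\ket4\bra5$. Commuting these with $iH_0$ gives $\su(2)$ on the pairs $(1,5)$ and $(4,5)$. Hence $\mathfrak g=\su(N)$.

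\section{Computation of the Normal Form}
\label{app:normal}

We prove Lemma \ref{lem:normal}. Let $m_0$ be the state represented by $\ket4+i\ket1$, which $H_0$ annihilates. Write nearby states as
\[
\psi=ie^w\ket1+\phi_2\ket2-i\phi_3\ket3+\ket4+\sum_{j\geq5}\psi_j\ket j .
\]
In this chart a Hamiltonian $H$ acts by $\dot\psi=-iH\psi+i\bra4H\ket\psi\psi$. Therefore
\begin{align*}
Aw&=0,&Bw&=3\phi_3-\sqrt2\,\phi_2e^{-w},\\
A\phi_2&=-\phi_3,&B\phi_2&=\sqrt2\,e^w-i\phi_2+3\phi_2\phi_3,\\
A\phi_3&=\phi_2,&B\phi_3&=3-3i\phi_3+\langle v|\psi\rangle+3\phi_3^2,\\
A\psi_j&=-3ij\,\psi_j,&B\psi_j&=-(N-4)^{-1/2}\phi_3+3\phi_3\psi_j .
\end{align*}
Introduce real coordinates $X,P,Y$ by
\begin{gather*}
\re\phi_2=\sqrt2P-3X,\qquad\re\phi_3=3P+\sqrt2X,\\
Y=\im w+(\sqrt2P+3X)\im\phi_2-(3P-\sqrt2X)\im\phi_3 .
\end{gather*}
Complete them by $\beta_0=\re w$, $\beta_1=\im\phi_3+i\im\phi_2$ and $\beta_{3j}=\psi_j$ for $j\geq5$. In these coordinates the drift is exactly linear:
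\[
AX=P,\qquad AP=-X,\qquad AY=0,\qquad A\beta_\omega=-i\omega\beta_\omega .
\]
Also $B=\partial_P$ at $m_0$. The linear terms of $BY$ cancel, so $BY=O_2$.

On the $A$-invariant plane $\Pi=\{\beta=0,\ Y=0\}$, the amplitudes $\phi_2,\phi_3$ are real and $w=0$. There
\[
BY=-(\sqrt2P+3X)\phi_2+3(3P-\sqrt2X)\phi_3=3X^2+25P^2 ,
\]
and $B\beta_\omega=\ell_\omega X+\ell'_\omega P$, where
\begin{gather*}
(\ell_0,\ell'_0)=(6\sqrt2,\,7),\qquad(\ell_1,\ell_1')=(3i-3\sqrt2,\,-9-\sqrt2i),\\
(\ell_{3j},\ell'_{3j})=-(N-4)^{-1/2}(\sqrt2,\,3).
\end{gather*}

The operator $H_1$ preserves the span of $\ket1,\ket2$, with eigenvalues $2,-1$. It preserves the span of $\ket4,\ket3,\ket v$, with eigenvalues $0,5,-2$, and it vanishes on the complement of these two spaces. Diagonalizing the second block gives
\[
\Gamma(\theta):=\bra ve^{-i\theta H_1}\ket4=\tfrac3{70}\big(2e^{-5i\theta}+5e^{2i\theta}-7\big).
\]
Its real part shows that $|\Gamma(\theta)|\geq c\theta^2$ for $|\theta|\leq\pi$. In particular, the $B$-orbit of $m_0$ has least period $2\pi$.

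Flowing a small piece of the transversal $\{P=0\}$ along $B$ thus gives a product neighborhood $\mathcal N$ of the orbit. Let $\theta$ be the flow time. Let $x,b_\omega,y$ be the $B$-invariant functions equal to $X,\beta_\omega,Y/19$ on the transversal.

To prove (i), suppose that $Bf=Q+O_n$ with $Q$ homogeneous of degree $n-1$. The invariant function that agrees with $f$ on $\{P=0\}$ is then $f-\int_0^PQ\,dP+O_{n+1}$. Consequently
\[
x=X+O_2,\qquad b=\beta+O_2,\qquad 19y=Y+O_3,
\]
and both $\theta$ and $p$ equal $P+O_2$. Since $A$ is linear, $Z=Mz+O_2$ and $Z_y=O_3$, where $M$ multiplies $b_\omega$ by $-i\omega$. On $\Pi$, the cubic part of $19Ay$ is
\[
-A\big(3X^2P+\tfrac{25}3P^3\big)=3X^3+19XP^2=19F(X,P).
\]
The quadratic part of $(A+i\omega)b_\omega$ on $\Pi$ is $-(A+i\omega)(\ell_\omega XP+\frac12\ell'_\omega P^2)$. This proves (i), with
\[
g_\omega(x,p)=\ell_\omega(x^2-p^2)+\ell'_\omega xp-i\omega\big(\ell_\omega xp+\tfrac12\ell'_\omega p^2\big).
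\]

For (ii), put $\tilde H=e^{i\theta H_1}H_0e^{-i\theta H_1}$. Since $y$ is $B$-invariant, $h(\theta)$ is the derivative of $y$ at $m_0$ along the vector field of $\tilde H$. At $m_0$ we have $19\,dy=d\im w$, so
\[
19h(\theta)=\bra4\tilde H\ket4-\bra1\tilde H\ket1=\bra vH_0\ket v\,|\Gamma(\theta)|^2\geq c\theta^4 .
\]
The second equality uses the two invariant blocks of $H_1$.

For (iii), integrate by parts. The first variation of $\int e^{i\omega t}g_\omega(x,\dot x)\,dt$ at $e^{-\kappa t}$ is
\[
\varphi\longmapsto d_\omega\int e^{(i\omega-\kappa)t}\varphi(t)\,dt,
\]
where
\[
d_\omega=\ell_\omega(2+2\kappa^2-\omega^2-2i\kappa\omega)+\ell'_\omega\,\omega\big(\kappa\omega-i(1-\kappa^2)\big).
\]
Since $0<\kappa<1$, the numbers
\begin{gather*}
d_0=12\sqrt2(1+\kappa^2),\qquad\im d_1=12+5\sqrt2\kappa-3\kappa^2,\\
\im d_{3j}=3j(N-4)^{-1/2}(3+2\sqrt2\kappa-3\kappa^2)
\end{gather*}
are positive. The functions $1,\cos\omega t,\sin\omega t$, for $\omega=1,15,18,\dots,3N$, are linearly independent on every interval. Surjectivity follows.

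\section{Estimates for Confined Controls}
\label{app:excess}

We prove Lemma \ref{lem:excess}. Confinement implies
\[
4^{-2/3}x_*\leq x\leq Cx_*,\qquad|z|\leq Cx_*^{3/2},\qquad x_*\leq C\epsilon .
\]

Suppose first that $|\theta|\leq2x_*$, so that $|p|\leq Cx_*$. Use the variables $\xi=(r,\dot r,z)$, where $\dot r=x^{1/2}p$. At the given time, regard $\mathcal L=\lambda_z\cdot Z$ as a function of $\xi$. In these variables \eqref{eq:extremal} says that the gradient of $\mathcal L$ at $\xi_*$ is $-(\dot\lambda_r,\lambda_r,\dot\lambda_z)$. Hence
\[
\dot\Delta=\mathcal L(\xi)-\mathcal L(\xi_*)-d\mathcal L(\xi_*)(\xi-\xi_*).
\]
Write $\mathcal L=\dot r^2+k^2r^2+\mathcal L_1$. In the variables $(x,p,z)$, the function $\mathcal L_1$ is a sum of cubic terms containing a factor of $z$, an $O_4$ term, and $(\lambda_z-\ey)\cdot Z$.

The bounds above hold, up to constants, on the whole segment from $\xi_*$ to $\xi$. There the first derivatives of $\mathcal L_1$ in $(x,p)$ are $O(x_*^{5/2})$, and its second derivatives in $(x,p)$ are $O(x_*^{3/2})$. Its second derivatives involving $z$ are $O(x_*)$. The map $(r,\dot r)\mapsto(x,p)$ has first derivatives $O(x_*^{-1/2})$ and second derivatives $O(x_*^{-2})$. Thus the Hessian of $\mathcal L_1$ in $\xi$ is $O(x_*^{1/2})$, and Taylor's formula gives
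\[
\dot\Delta\geq E-Cx_*^{1/2}(E+|\zeta|^2).
\]
This proves \eqref{eq:excess} in the first case. Since $Z-Mz=O_2$, we also have
\[
|\dot\zeta-M\zeta|\leq Cx_*\big(|x-x_*|+|p-p_*|+|\zeta|\big)\leq C\big(x_*^{1/2}E^{1/2}+x_*R\big),
\]
which proves \eqref{eq:zeta}.

Now suppose that $2x_*<|\theta|\leq\pi$, so that $x+|z|\leq C|\theta|$. Lemma \ref{lem:normal}(i), with smoothness on the compact range of $\theta$, gives
\begin{gather*}
\dot x=\theta+O(\theta^2),\qquad\dot z=Mz+O(\theta^2),\\
\dot y=h(\theta)+F(x,\theta)+O\big(|z|\theta^2+x|\theta|^3\big).
\end{gather*}
For the last formula, first set $z=0$ in $Ay=O_3$, at a cost $O(|z|\theta^2)$. The function $Ay|_{z=0}-F(x,\theta)$ is $O_4$ and equals $h(\theta)$ at $x=0$, so it differs from $h(\theta)$ by $O(x|\theta|^3)$.

We have $\dot r^2=x\theta^2+O(x_*|\theta|^3)$ and $\dot y_*=\dot r_*^2+k^2r_*^2+O(x_*^4)$. Substitute these relations and \eqref{eq:rayr} into
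\[
\dot\Delta=\lambda_r\dot\rho+\dot\lambda_r\rho+\lambda_z\cdot\dot\zeta+\dot\lambda_z\cdot\zeta .
\]
Using $|\dot\rho|\leq Cx_*^{1/2}|\theta|$ and $|\dot\zeta|\leq C(x_*^{3/2}+\theta^2)$, we obtain
\[
\dot\Delta=\dot\rho^2+k^2\rho^2+h(\theta)+O\big(x_*^{3/2}\theta^2+x_*|\theta|^3\big).
\]
The error is at most $Cx_*^{1/2}(x_*\theta^2+\theta^4)$.

Finally, $x^{1/2}\geq\frac35x_*^{1/2}$ and $|\dot r_*|\leq x_*^{3/2}\leq\frac12x_*^{1/2}|\theta|$. Therefore
\[
\tfrac1{10}x_*^{1/2}|\theta|\leq|\dot\rho|+Cx_*^{1/2}\theta^2,
\]
and so $x_*\theta^2\leq CE$. Together with $h\geq c_0\theta^4$, this gives $\dot\Delta\geq(1-Cx_*^{1/2})E$. It also gives $|\dot\zeta-M\zeta|\leq C\theta^2\leq Cx_*^{-1}E$. Both estimates are proved.

\end{document}
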